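# On the necessity of the interiority condition for the maximality of the composition and the sum in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove converses to the sum theorem for maximal monotone operators in reflexive Banach spaces. Let $D$ and $E$ be domains of maximal monotone operators with at least two common points. Then $0\in{}^{ic}(D-E)$ if and only if the sum is maximal for all maximal monotone operators whose domains contain $D$ and $E$, respectively, as dense subsets. It is enough to test operators whose domains are exactly $D$ and $E$, provided each of the two sets is the domain of some maximal monotone operator whose value at a fixed common point is a translate of the normal cone. This proviso holds for the domains of single-valued operators, of linear relations and of subdifferentials, for closed domains, and for domains with nonempty relative interior, hence always in finite dimensions. Corresponding results are obtained for the composition with a linear operator.

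**Mathematics Subject Classification** 47H05 · 49J53 · 52A41

## 1 Introduction

Rockafellar [10] proved that the sum of two maximal monotone operators $M,N$ in a reflexive Banach space is maximal when $\operatorname{dom}M$ meets the interior of $\operatorname{dom}N$. Following the work of Attouch and Brézis [2] on convex functions, this hypothesis was weakened to

$$0\in{}^{ic}(\operatorname{dom}M-\operatorname{dom}N) \tag{1}$$

(see [3,12]). Voisei and Zălinescu [15] obtained the corresponding criterion for $M+A^\top NA$ with only the space of $M$ reflexive. They also gave two examples showing that, already for restrictions to a line, neither plain membership nor the relative algebraic interior can take the place of ${}^{ic}$. In general Banach spaces even Rockafellar's hypothesis is insufficient, as shown recently by Yang [16] (see also [4]).

Examples refute one proposed condition at a time. They do not tell us whether some other pairs of domains, such as polyhedra or sets whose quasi-relative interiors meet, force the maximality of the sum although (1) fails. Our aim is to answer this question in reflexive spaces.

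We show that, apart from one degenerate case in which the domains meet in a single point, (1) is necessary. The result has two forms.

- When the domains are prescribed exactly, we prove necessity for what we call simple domains (Theorem 2). These include all domains in finite dimensions and the domains of all single-valued operators, linear relations and subdifferentials. We do not know whether every domain is simple.
- When the domains may be enlarged within their closures, necessity holds for all domains (Theorem 3).

Both forms rest on a perturbation result for operators that need not be subdifferentials (Theorem 1).

The closest earlier work known to us is that of Ernst and Théra [7]. They showed that the Moreau–Rockafellar–Robinson condition is, in a suitable sense, necessary for the sum formulas of convex functions in Banach spaces. For operators there is in general no function to modify, and the domain need not be convex. One has to perturb the operator by an unbounded term while keeping it maximal, losing no point of its domain and creating no new one.

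Section 2 fixes the notation and recalls the results we use. Section 3 contains the perturbation theorem, the converses of the sum and chain rules, and a comparison with known criteria. Section 4 proves that the domains listed above are simple.

## 2 Main notions

Throughout, $X$ and $Y$ are real reflexive Banach spaces, $A:X\to Y$ is a continuous linear operator with adjoint $A^\top$, and $U_X$ is the closed unit ball of $X$. The class of proper lower semicontinuous (lsc) convex functions on $X$ is $\Gamma(X)$. For standard facts of convex analysis we refer to [17].

For $S\subset X$ we set $\operatorname{cone}S:=\mathbb R_+\operatorname{conv}S$. The set ${}^{ic}S$ is the algebraic interior of $S$ relative to $\operatorname{aff}S$ if $\operatorname{aff}S$ is closed, and is empty otherwise. Clearly

$$S\subset S'\subset\operatorname{cl}\operatorname{aff}S\ \Longrightarrow\ {}^{ic}S\subset{}^{ic}S'. \tag{2}$$

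For $x\in S$, whether or not $S$ is convex, we put
$$N_S(x):=\{x^*\in X^*\mid\langle y-x,x^*\rangle\le0\ \ \forall y\in S\}.$$
This cone does not change when $S$ is replaced by a set between $S$ and $\operatorname{cl}S$.

Operators are identified with their graphs. A pair $(x,x^*)$ is *monotonically related to* (m.r.t.) $T$ if $\langle x-y,x^*-y^*\rangle\ge0$ for all $(y,y^*)\in T$. The class of maximal monotone operators is $\mathfrak M(X)$. It contains $\partial f$ for every $f\in\Gamma(X)$.

Let $M\in\mathfrak M(X)$. By maximality, $M$ is sequentially closed for the strong × weak topology, and

$$M(x)+N_{\operatorname{dom}M}(x)=M(x)\quad\forall x\in\operatorname{dom}M. \tag{3}$$

The set $\operatorname{cl}(\operatorname{dom}M)$ is convex [11]. With $J:=\partial(\frac12\|\cdot\|^2)$, Rockafellar's surjectivity theorem (see [13] for an arbitrary norm) states that

$$\forall(x,x^*)\in X\times X^*\ \ \exists y\in X:\quad x^*\in M(y)+J(y-x). \tag{4}$$

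The Fitzpatrick function
$$\varphi_M(x,x^*):=\sup\{\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle\mid(y,y^*)\in M\}$$
is convex and lsc, and it equals the duality product on $M$. The next statement collects what we need from [15, Lemma 1(ii), Corollaries 2 and 3].

**Theorem A** *Let $M\in\mathfrak M(X)$ and $N\in\mathfrak M(Y)$. Then $\Pr_X(\operatorname{dom}\varphi_M)\subset\operatorname{cl}\operatorname{aff}(\operatorname{dom}M)$ and*
$$\begin{aligned}{}^{ic}(\operatorname{dom}N-A(\operatorname{dom}M))&={}^{ic}(\operatorname{conv}(\operatorname{dom}N-A(\operatorname{dom}M)))\\&={}^{ic}(\operatorname{Pr}_Y(\operatorname{dom}\varphi_N)-A(\operatorname{Pr}_X(\operatorname{dom}\varphi_M))).\end{aligned}$$
*The operator $M+A^\top NA$ is maximal monotone whenever*

$$0\in{}^{ic}(\operatorname{dom}N-A(\operatorname{dom}M)). \tag{5}$$

*Moreover, ${}^{ic}(\operatorname{dom}M)={}^{ic}(\operatorname{conv}(\operatorname{dom}M))$, and this set is the interior of $\operatorname{dom}M$ in its closed affine hull.*

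For $M\in\mathfrak M(X)$ and $n\ge1$ we set
$$L_n(M):=\{x\mid\exists x^*\in M(x):\ \|x\|+\|x^*\|\le n\},$$
$$C_n(M):=\operatorname{cl}\operatorname{conv}L_n(M),\qquad C(M):=\bigcup_nC_n(M).$$
The sets $L_n(M)$ are closed and bounded, and they increase to $\operatorname{dom}M$. The sets $C_n(M)$ are weakly compact.

**Lemma 1** *Let $M\in\mathfrak M(X)$ and $N\in\mathfrak M(Y)$. Then $\operatorname{dom}M\subset C(M)\subset\operatorname{cl}(\operatorname{dom}M)$, and (5) holds if and only if $0\in{}^{ic}(C(N)-A(C(M)))$.*

*Proof* The first assertion follows from the convexity of $\operatorname{cl}(\operatorname{dom}M)$.

We have $\varphi_M\le n^2$ on $\{(x,x^*)\in M\mid\|x\|+\|x^*\|\le n\}$, hence on the closed convex hull of this set. This hull is weakly compact, so its projection onto $X$ contains $C_n(M)$. Thus $C(M)\subset\Pr_X(\operatorname{dom}\varphi_M)$, and similarly for $N$. The conclusion follows from (2) and Theorem A. □

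By (3), the smallest possible value of a maximal monotone operator is a translate of the normal cone.

**Definition 1** An operator $M\in\mathfrak M(X)$ is *simple at* $\bar x\in\operatorname{dom}M$ if $M(\bar x)=\bar x^*+N_{\operatorname{dom}M}(\bar x)$ for some $\bar x^*$. A set $D\subset X$ is *simple at* $\bar x\in D$ if it is the domain of some maximal monotone operator which is simple at $\bar x$.

The domain of an operator can be simple at a point where the operator itself is not. The following result is proved in Section 4.

**Proposition 1** *If $M\in\mathfrak M(X)$, $\bar x\in\operatorname{dom}M$, and either $M(\bar x)$ is a singleton or $M$ is a linear subspace, then $M$ is simple at $\bar x$. A nonempty set $D\subset X$ is simple at each of its points in any of the following cases:*

(i) *$D=\operatorname{dom}\partial f$ for some $f\in\Gamma(X)$;*

(ii) *$D$ is the domain of a maximal monotone operator and ${}^{ic}D\ne\emptyset$ (the latter being automatic when $\dim X<\infty$);*

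(iii) *$D$ is the union of an increasing sequence of closed convex sets (for instance, a closed domain of a maximal monotone operator);*

(iv) *$D$ is $\sigma$-compact and has a dense convex subset.*

Finally, we specify what is meant by a small perturbation.

**Definition 2** Let $M\in\mathfrak M(X)$, $\bar x\in\operatorname{dom}M$ and $\varepsilon>0$. An *$\varepsilon$-perturbation of $M$ at $\bar x$* is an operator $\widetilde M\in\mathfrak M(X)$ with $\operatorname{dom}\widetilde M=\operatorname{dom}M$ and $\widetilde M(x)=M(x)+P(x)$ for $x\ne\bar x$, where $P$ is monotone and
$$\|g\|\le\varepsilon(1+\|x\|+\|x^*\|)\quad\text{whenever }(x,x^*)\in M,\ \|x-\bar x\|\ge\varepsilon,\ g\in P(x).$$

## 3 Necessary conditions for the composition and the sum

We begin with three lemmas. The first one shows that, when (5) fails, the sets $L_n(N)$ and $A(L_n(M))$ can be almost separated. Its proof uses the iteration familiar from the open mapping theorem.

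**Lemma 2** *Let $M\in\mathfrak M(X)$ and $N\in\mathfrak M(Y)$ both contain $(0,0)$, and assume that (5) fails. Set $Q:=\operatorname{cone}(\operatorname{dom}N-A(\operatorname{dom}M))$. For every $n\ge1$ there exist $z\in Q$ and $w\in Y^*$ such that $\|z\|=\|w\|=1$, $\langle z,w\rangle\le-\frac12$, and*

$$\langle y,w\rangle\le\tfrac1n\quad\forall y\in L_n(N),\qquad\langle x,-A^\top w\rangle\le\tfrac1n\quad\forall x\in L_n(M). \tag{6}$$

*Proof* The set $K:=n(\operatorname{conv}L_n(N)-A(\operatorname{conv}L_n(M)))$ is convex, and $0\in K\subset Q$. Suppose that $\operatorname{dist}(-z,K)<\frac12$ for every unit vector $z\in Q$. Then for each $z\in Q$ there is $k\in\|z\|K$ with $\|z+k\|\le\frac12\|z\|$. Note that $z+k\in Q$.

Starting from $z_0\in Q\cap U_Y$ we therefore obtain $z_{j+1}=z_j+k_j\in Q$ with $\|z_j\|\le2^{-j}$ and $k_j\in2^{-j}K$. Hence $-z_0=\sum_{j\ge0}k_j\in2\operatorname{cl}K$. With $Y_0:=\operatorname{cl}Q$ this gives
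$$-(Y_0\cap U_Y)\subset2\operatorname{cl}K\subset2n\,(C_n(N)-A(C_n(M)))\subset Y_0,$$
the middle inclusion being due to weak compactness. So $Y_0$ is a closed linear subspace, and its subset $C(N)-A(C(M))$ is a neighborhood of $0$ in $Y_0$. By Lemma 1, (5) holds, a contradiction.

Hence some unit vector $z\in Q$ has $\operatorname{dist}(-z,K)\ge\frac12$. By separation there is $w$ with $\|w\|=1$ and
$$0\le\sup_{k\in K}\langle k,w\rangle\le\langle-z,w\rangle-\tfrac12\le1.$$
Since $K$ contains $nL_n(N)$ and $-nA(L_n(M))$, the conclusion follows. □

The next lemma is the only place in the proof of Theorem 1 where simplicity is used.

**Lemma 3** *Let $M\in\mathfrak M(X)$ satisfy $0\in\operatorname{dom}M$ and $M(0)=N_{\operatorname{dom}M}(0)$, and let $\xi\in\operatorname{cone}(\operatorname{dom}M)$. There exist $(x_t,x_t^*)\in M$, $t>0$, such that $t^{-1}x_t\to\xi$ and $x_t^*\to0$ strongly as $t\downarrow0$.*

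*Proof* Apply (4) to the maximal monotone operator $M(t\,\cdot)$ and the pair $(\xi,0)$. We get $r_t\in X$ and $(x_t,x_t^*)\in M$ with $x_t=t(\xi+r_t)$ and $-x_t^*\in J(r_t)$. Since $(0,0)\in M$, we have $\langle\xi+r_t,x_t^*\rangle\ge0$, that is,
$$\|x_t^*\|^2=\|r_t\|^2\le\langle\xi,x_t^*\rangle.$$
So $r_t$ and $x_t^*$ are bounded, and $x_t\to0$. Every weak limit of $x_t^*$ along a sequence $t\downarrow0$ lies in $M(0)=N_{\operatorname{dom}M}(0)$, and is thus nonpositive at $\xi$. Hence $\limsup_{t\downarrow0}\langle\xi,x_t^*\rangle\le0$, which gives $r_t\to0$ and $x_t^*\to0$. □

The third lemma produces unbounded perturbations which leave the domain unchanged. Away from the origin, its proof follows the a priori bound method of Brézis, Crandall and Pazy [6]. No such bound is available at the origin, so the value there is defined separately.

**Lemma 4** *Let $M\in\mathfrak M(X)$ contain $(0,0)$, and let $0<\varepsilon<1$. Let $1=n_0<n_1<\cdots$ be integers, and let $\varepsilon=\rho_1>\rho_2>\cdots$ tend to $0$. For $k\ge1$ let $\ell_k:X\to\mathbb R$ be convex and $\varepsilon n_{k-1}$-Lipschitz, with $\ell_k(0)\le0$ and*

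$$\ell_{k+1}(x)<\ell_k(x)\quad\text{whenever }x\in L_{n_k}(M),\ \|x\|\ge\rho_k. \tag{7}$$

*Put $h_m:=\max\{0,\ell_1,\dots,\ell_m\}$ and $P(x):=\{g\mid g\in\partial h_m(x)\text{ for all large }m\}$, and define*
$$\widetilde M(x):=M(x)+P(x)\quad(x\ne0),\qquad\widetilde M(0):=\{a^*\mid(0,a^*)\text{ is m.r.t. }M+P\}.$$
*Then $\widetilde M$ is an $\varepsilon$-perturbation of $M$ at $0$. Moreover,*

$$P(x)=\partial h_m(x)\quad\text{whenever }m\ge k,\ x\in L_{n_k}(M),\ \|x\|\ge\rho_k, \tag{8}$$

$$\langle x,a^*\rangle\ge\ell_k(x)\quad\forall(x,a^*)\in\widetilde M,\ \forall k\ge1. \tag{9}$$

*Proof* Let $x\in L_{n_k}(M)$ and $\|x\|\ge\rho_k$. By (7), $\ell_j(x)<\ell_k(x)$ for all $j>k$. So for each $m\ge k$ the functions $h_m$ and $h_k$ agree near $x$, which proves (8). In particular $P(x)\ne\emptyset$ for $x\in\operatorname{dom}M\setminus\{0\}$. Also $0\in P(0)$, because $h_m\ge0=h_m(0)$.

Any two elements of $P$ belong to a common $\partial h_m$, so $P$ is monotone. It follows that $\widetilde M$ is monotone, contains $M+P$, and has domain $\operatorname{dom}M$.

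If $(x,x^*)\in M$ and $g\in P(x)$, then $\langle x,x^*\rangle\ge0$ and, for large $m$,
$$\langle x,g\rangle\ge h_m(x)-h_m(0)\ge\ell_k(x).$$
This gives (9) for $x\ne0$. For $x=0$, (9) reads $\ell_k(0)\le0$.

Next we show that, for all $i,m\ge1$,

$$(x,x^*)\in M,\ \|x\|\ge\rho_i,\ g\in\partial h_m(x)\ \Longrightarrow\ \|g\|\le\varepsilon\max\{n_{i-1},\|x\|+\|x^*\|\}. \tag{10}$$

Near $x$, the function $h_m$ is the maximum of those functions among $0,\ell_1,\dots,\ell_m$ which equal $h_m(x)$ at $x$. Let $\ell_j$ be one of them. If $j\le i$, it is $\varepsilon n_{i-1}$-Lipschitz. If $j>i$, then $\ell_j(x)\ge\ell_{j-1}(x)$ and (7) give $x\notin L_{n_{j-1}}(M)$, whence $n_{j-1}<\|x\|+\|x^*\|$. This proves (10). The case $i=1$ gives the estimate required in Definition 2.

It remains to prove that $\widetilde M$ is maximal. Let $(x,x^*)$ be m.r.t. $\widetilde M$. By Theorem A, $M+\partial h_m$ is maximal monotone. By (4) we can write
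$$x^*=y_m^*+g_m+j_m,\qquad(y_m,y_m^*)\in M,\quad g_m\in\partial h_m(y_m),\quad j_m\in J(y_m-x).$$
Since $(0,0)\in M+\partial h_m$, we have $\langle y_m,x^*-j_m\rangle\ge0$, and so
$$\|y_m-x\|^2\le\|x\|\,\|y_m-x\|+\|y_m\|\,\|x^*\|.$$
Hence $(y_m)$ and $(j_m)$ are bounded.

Assume first that $y_m\not\to0$. Then for some $i$ we have $\|y_m\|\ge\rho_i$ for infinitely many $m$. For these $m$, (10) yields
$$\|y_m^*\|\le\|x^*-j_m\|+\varepsilon(n_{i-1}+\|y_m\|+\|y_m^*\|).$$
As $\varepsilon<1$, the corresponding $y_m^*$ are bounded. So the corresponding $y_m$ all lie in one set $L_{n_k}(M)$ with $k\ge i$. Fix such an $m\ge k$. By (8), $(y_m,x^*-j_m)\in\widetilde M$. Therefore
$$0\le\langle x-y_m,j_m\rangle=-\|x-y_m\|^2.$$
Thus $y_m=x$, $j_m=0$, and $(x,x^*)\in\widetilde M$.

Assume now that $y_m\to0$. Along a subsequence, $j_m$ converges weakly to some $j$. Every element of $M+P$ belongs to $M+\partial h_m$ for large $m$. Passing to the limit in the monotonicity inequality, we find that $(0,x^*-j)$ is m.r.t. $M+P$, that is, $(0,x^*-j)\in\widetilde M$. Therefore
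$$0\le\langle x,j\rangle=\lim\langle x-y_m,j_m\rangle=-\|x\|^2.$$
So $x=0$, and $x^*\in\widetilde M(0)$ by the definition of $\widetilde M(0)$. □

We come to the main construction. An unbounded sequence of functionals is added to one operator and subtracted from the other, on smaller and smaller neighborhoods of $\bar x$. These functionals cancel in the sum, but they prevent a certain element of $X^*$ from being decomposed at $\bar x$.

**Theorem 1** *Let $M\in\mathfrak M(X)$ be simple at $\bar x$ and let $N\in\mathfrak M(Y)$ be simple at $A\bar x$. Assume that $\operatorname{dom}N\cap A(\operatorname{dom}M)$ contains a point other than $A\bar x$, and that (5) fails. Then for every $\varepsilon>0$ there are $\varepsilon$-perturbations $\widetilde M$ of $M$ at $\bar x$ and $\widetilde N$ of $N$ at $A\bar x$ such that $\widetilde M+A^\top\widetilde NA$ is not maximal monotone.*

*Proof* After translating the graphs and decreasing $\varepsilon$, we may assume that $\varepsilon<1$, $\bar x=0$, $M(0)=N_{\operatorname{dom}M}(0)$ and $N(0)=N_{\operatorname{dom}N}(0)$. Take $p\in\operatorname{dom}M$ with $q:=Ap\in\operatorname{dom}N\setminus\{0\}$. Choose $p^*\in X^*$ and $q^*\in Y^*$ of norm at most $\varepsilon/2$, with $\langle p,p^*\rangle>0$ and $\langle q,q^*\rangle>0$.

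We shall construct $u_k\in Y^*$ and $\delta_k,\rho_k>0$ for $k\ge1$, and we write
$$p_k^*:=p^*-A^\top u_k,\qquad q_k^*:=q^*+u_k,\qquad\beta_k:=\tfrac14\delta_k\rho_k,$$
$$\ell_k(x):=\langle x,p_k^*\rangle+\delta_k\|x\|-\beta_k,\qquad\ell_k'(y):=\langle y,q_k^*\rangle+\delta_k\|y\|-\beta_k.$$
For every $k$ we require

$$\langle p,p_k^*\rangle>0,\qquad\langle q,q_k^*\rangle>0. \tag{11}$$

For $k\ge2$ we also construct $(x_k,x_k^*)\in M$ and $(y_k,y_k^*)\in N$, with $\|x_k\|,\|y_k\|\ge\rho_k$, such that

$$\langle x_k,p_k^*\rangle>0,\quad\langle y_k,q_k^*\rangle>0,\qquad\ell_j(x_k)<0,\quad\ell_j'(y_k)<0\quad(1\le j<k), \tag{12}$$

$$\langle y_k-Ax_k,u_k\rangle+\langle x_k,x_k^*\rangle+\langle y_k,y_k^*\rangle+\delta_k(\|x_k\|+\|y_k\|)<-k\|y_k-Ax_k\|. \tag{13}$$

*Step 1: the induction.* Start with $u_1:=0$, $\delta_1:=\varepsilon/2$, $\rho_1:=\varepsilon$ and $n_0:=1$. Suppose that the objects above have been chosen up to index $k$, together with $n_{k-1}$. Put $\lambda:=2(\|u_k\|+k+2)$. Choose an integer $n_k>n_{k-1}$ so large that

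- $p\in L_{n_k}(M)$ and $q\in L_{n_k}(N)$;
- $x_k\in L_{n_k}(M)$ and $y_k\in L_{n_k}(N)$, if $k\ge2$;
- the following inequalities hold:

$$\varepsilon n_k\ge\varepsilon+(1+\|A\|)(\|u_k\|+\lambda),\qquad\frac{\lambda}{n_k}<\min\{\beta_k,\langle p,p_k^*\rangle,\langle q,q_k^*\rangle\}. \tag{14}$$

Take $z,w$ from Lemma 2 with $n=n_k$, and set $u_{k+1}:=u_k+\lambda w$. Then
$$\langle z,u_{k+1}\rangle\le\|u_k\|-\lambda/2=-(k+2).$$
Applying (6) to $q$ and to $p$ gives $|\langle q,w\rangle|\le1/n_k$. By (14), condition (11) holds for $k+1$.

Write $z=\eta-A\xi$ with $\xi\in\operatorname{cone}(\operatorname{dom}M)$ and $\eta\in\operatorname{cone}(\operatorname{dom}N)$. Replacing $(\xi,\eta)$ by $(\xi+sp,\eta+sq)$ with $s$ large leaves $z$ unchanged. So we may assume that $\langle\xi,p_{k+1}^*\rangle>0$ and $\langle\eta,q_{k+1}^*\rangle>0$. Choose $\delta_{k+1}\in(0,\delta_k/2]$ with $\delta_{k+1}(\|\xi\|+\|\eta\|)<1$.

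Apply Lemma 3 to $(M,\xi)$ and to $(N,\eta)$, with the same parameter $t$. For small $t$ the resulting pairs satisfy (12) with index $k+1$, because $\ell_j(0)=\ell_j'(0)=-\beta_j<0$. They also satisfy (13) with index $k+1$. Indeed, after division by $t$ the left-hand side tends to
$$\langle z,u_{k+1}\rangle+\delta_{k+1}(\|\xi\|+\|\eta\|)<-(k+1),$$
while the right-hand side tends to $-(k+1)\|z\|=-(k+1)$. Fix such a $t$, call the pairs $(x_{k+1},x_{k+1}^*)$ and $(y_{k+1},y_{k+1}^*)$, and put
$$\rho_{k+1}:=\min\{\rho_k/2,\|x_{k+1}\|,\|y_{k+1}\|\}.$$
This number is positive by (12), and the induction is complete.

*Step 2: the perturbations.* The functions $\ell_1,\ell_1'$ are $\varepsilon$-Lipschitz. By (14), $\ell_{k+1},\ell_{k+1}'$ are $\varepsilon n_k$-Lipschitz. Let $x\in L_{n_k}(M)$ with $\|x\|\ge\rho_k$. By (6) and (14),
$$\ell_{k+1}(x)-\ell_k(x)<\beta_k-(\delta_k-\delta_{k+1})\|x\|+\beta_k\le2\beta_k-\tfrac12\delta_k\rho_k=0.$$
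The same computation applies to $\ell_k'$ and $N$. Lemma 4 thus provides $\varepsilon$-perturbations $\widetilde M$ and $\widetilde N$.

*Step 3: the sum is not maximal.* Put $S:=\widetilde M+A^\top\widetilde NA$ and $s^*:=p^*+A^\top q^*$. If $(x,x^*)\in S$, then (9) gives
$$\langle x,x^*\rangle\ge\ell_k(x)+\ell_k'(Ax)\ge\langle x,s^*\rangle-2\beta_k\quad\forall k.$$
Since $\beta_k\to0$, the pair $(0,s^*)$ is m.r.t. $S$.

Suppose that $(0,s^*)\in S$, say $s^*=a^*+A^\top b^*$ with $a^*\in\widetilde M(0)$ and $b^*\in\widetilde N(0)$. Set $v^*:=b^*-q^*$, so that $a^*-p^*=-A^\top v^*$.

Let $k\ge2$. By (12) and $\delta_k\|x_k\|>\beta_k$, we have $\ell_k(x_k)>0>\ell_j(x_k)$ for $1\le j<k$. Hence $h_k=\ell_k$ near $x_k$, and (8) gives $P(x_k)=\partial\ell_k(x_k)$. Every $g$ in this set satisfies $\langle x_k,g\rangle=\langle x_k,p_k^*\rangle+\delta_k\|x_k\|$. The monotonicity of $\widetilde M$, applied to $(0,a^*)$ and $(x_k,x_k^*+g)$, therefore yields
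$$\langle x_k,a^*-p^*\rangle\le\langle x_k,x_k^*\rangle-\langle Ax_k,u_k\rangle+\delta_k\|x_k\|.$$
In the same way,
$$\langle y_k,b^*-q^*\rangle\le\langle y_k,y_k^*\rangle+\langle y_k,u_k\rangle+\delta_k\|y_k\|.$$
Adding these inequalities and using (13), we get
$$\langle y_k-Ax_k,v^*\rangle<-k\|y_k-Ax_k\|.$$
So $\|v^*\|>k$ for every $k\ge2$, which is impossible. Hence $(0,s^*)\notin S$, and $S$ is not maximal. □

We can now describe the pairs of simple domains which force maximality. The sum corresponds to $X=Y$ and $A=\mathrm{Id}_X$.

**Theorem 2** *Let $A$ be injective, let $D\subset X$ be simple at $\bar x$, and let $E\subset Y$ be simple at $A\bar x$. The following statements are equivalent:*

(i) *$M+A^\top NA\in\mathfrak M(X)$ for all $M\in\mathfrak M(X)$, $N\in\mathfrak M(Y)$ with $\operatorname{dom}M=D$ and $\operatorname{dom}N=E$;*

(ii) *one has*

$$0\in{}^{ic}(E-A(D))\qquad\text{or}\qquad N_D(\bar x)+A^\top N_E(A\bar x)=X^*. \tag{15}$$

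*The second alternative in (15) can occur only if $D\cap A^{-1}(E)=\{\bar x\}$.*

*Proof* (ii) ⇒ (i) Under the first alternative this is Theorem A. Under the second, (3) shows that the monotone operator $M+A^\top NA$ contains the maximal monotone set $\{\bar x\}\times X^*$, and so equals it. This also proves the last assertion. Simplicity has not been used here.

(i) ⇒ (ii) Take $M$ and $N$ with domains $D$ and $E$ which are simple at $\bar x$ and $A\bar x$. If $D\cap A^{-1}(E)\ne\{\bar x\}$, Theorem 1 gives the first alternative. Otherwise the maximal monotone operator $M+A^\top NA$ has domain $\{\bar x\}$, so its value at $\bar x$ is $X^*$. This value is a translate of $N_D(\bar x)+A^\top N_E(A\bar x)$. □

The next result makes no simplicity assumption.

**Theorem 3** *Let $A$ be injective, let $D\subset X$ and $E\subset Y$ be the domains of arbitrary maximal monotone operators, and let $\bar x\in D\cap A^{-1}(E)$. Then (15) holds if and only if $M+A^\top NA\in\mathfrak M(X)$ for all $M\in\mathfrak M(X)$, $N\in\mathfrak M(Y)$ with*
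$$D\subset\operatorname{dom}M\subset\operatorname{cl}D,\qquad E\subset\operatorname{dom}N\subset\operatorname{cl}E.$$

*Proof* By (2) and the invariance of the normal cones, (15) passes from $(D,E)$ to $(\operatorname{dom}M,\operatorname{dom}N)$. It then gives maximality as in the proof of Theorem 2.

For the converse, write $D=\operatorname{dom}M_0$ and $E=\operatorname{dom}N_0$ with $M_0,N_0$ maximal monotone. By Lemma 1, the sets $C(M_0)$ and $C(N_0)$ lie between these domains and their closures. They are simple at every point by Proposition 1(iii). By Theorem 2 they satisfy (15). Using Lemma 1 for the first alternative and the invariance of the normal cones for the second, we obtain (15) for $D$ and $E$. □

Thus (15) is implied by every sufficient condition on the domains which remains valid when the domains are enlarged within their closures.

For the domains considered in [15, Corollary 4], simplicity is automatic, and we obtain the converse of that result in reflexive spaces.

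**Corollary 1** *Let $D,E\subset X$ be domains of maximal monotone operators, with ${}^{ic}D$ and ${}^{ic}E$ nonempty and with at least two common points. Then $M+N$ is maximal monotone for all $M,N\in\mathfrak M(X)$ with domains $D,E$ if and only if*
$${}^{ic}D\cap{}^{ic}E\ne\emptyset\quad\text{and}\quad\operatorname{aff}D-\operatorname{aff}E\ \text{is closed}.$$
*In particular, two domains in $\mathbb R^n$ with at least two common points force the maximality of the sum exactly when their relative interiors meet.*

*Proof* By Proposition 1(ii) and Theorem 2, the property in question is equivalent to $0\in{}^{ic}(E-D)$. By Theorem A this means $0\in{}^{ic}(\operatorname{conv}E-\operatorname{conv}D)$. For convex sets with nonempty relative algebraic interiors, the relative algebraic interior of the difference is the difference of the relative algebraic interiors (see the proof of [15, Theorem 4]). The conclusion follows from the last assertion of Theorem A. □

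For the composition alone, $A$ need not be injective.

**Corollary 2** *Let $E\subset Y$ be simple at $A\bar x$. Then $A^\top NA\in\mathfrak M(X)$ for every $N\in\mathfrak M(Y)$ with $\operatorname{dom}N=E$ if and only if*
$$0\in{}^{ic}(E-\operatorname{Im}A)\qquad\text{or}\qquad A^\top N_E(A\bar x)=(\ker A)^\perp.$$

*Proof* The set $T:=(\bar x+\ker A)\times(\ker A)^\perp$ is maximal monotone. The first condition is sufficient by Theorem A. The second is sufficient because, by (3), it gives $T\subset A^\top NA$.

For the converse, take $N$ with domain $E$ which is simple at $A\bar x$. After subtracting a constant, $N(A\bar x)=N_E(A\bar x)$. If $E\cap\operatorname{Im}A=\{A\bar x\}$, then
$$A^\top NA=(\bar x+\ker A)\times A^\top N_E(A\bar x)\subset T,$$
and maximality gives the second condition.

Otherwise, suppose that the first condition fails, and apply Theorem 1 with $M=0$. We obtain $\widetilde M$ with domain $X$ and $\widetilde N$ with domain $E$ such that $\widetilde M+A^\top\widetilde NA$ is not maximal. By Theorem A, $A^\top\widetilde NA$ cannot be maximal, a contradiction. □

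Let us compare these results with the literature. The two examples closing Section 3 of [15] concern the restriction of an operator to a line.

In the first one the domain is a closed half-plane with an open segment removed from its edge, and the line is the edge. Corollary 2 shows that the gap in the domain is not the cause of the failure: some maximal monotone operator whose domain is the whole closed half-plane also has a nonmaximal restriction to the edge.

In the second one the domain is a proper dense subspace of $\ell_2$ and the line meets it only at $0$. Corollary 2 shows that for each line through $0$, including the lines contained in the domain, some maximal monotone operator with this domain has a nonmaximal restriction.

Several known criteria apply when (1) fails: the closedness conditions of Boţ, Grad and Wanka [5], the criteria of [6], and the rules for piecewise polyhedral mappings of Li, Rockafellar and Sun [8]. All of them involve the values of the operators. Under the hypotheses of Theorem 1, the maximality they provide is destroyed by arbitrarily small perturbations in the sense of Definition 2.

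For instance, in $L^2(0,1)$ let $Mu=-u''$ on $H^2\cap H_0^1$, and let $N$ be the normal cone operator of the set of nonnegative functions. It is classical that $M+N$ is maximal [6]. Both operators are simple at $0$. The set $\operatorname{dom}M-\operatorname{dom}N$ is a dense convex cone consisting of functions bounded above, so (1) fails. Hence for every $\varepsilon>0$ some $\varepsilon$-perturbations of $M$ and $N$ have a nonmaximal sum.

We leave open whether the domain of every maximal monotone operator in a reflexive space is simple at each of its points. A positive answer would extend Theorem 2 and Corollary 2 to all domains.

## 4 Appendix

In this section we prove Proposition 1. Cases (ii)–(iv) are reduced to case (i) by the following lemma. Subdifferentials with certain prescribed domains in the plane were constructed in [9]. The description of a closed set as the zero set of a difference of convex functions, used below, goes back in Hilbert spaces to Asplund [1].

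**Lemma 5** *Let $D\subset X$ be the union of an increasing sequence of nonempty closed sets $F_n$. Assume that $D$ contains an increasing sequence of nonempty closed convex sets $K_m$ such that*
$$\lim_{m\to\infty}\ \sup_{x\in F_n}\operatorname{dist}(x,K_m)=0\quad\forall n.$$
*Then $D=\operatorname{dom}\partial f$ for some $f\in\Gamma(X)$.*

*Proof* By Troyanski's theorem [14], every reflexive space has an equivalent locally uniformly rotund norm. We use such a norm and set $\omega:=\|\cdot\|^2$. For $x\in X$ and $r>0$ there is then $\eta\in(0,1]$ such that $\omega(x)+\omega(y)-2\omega(\frac{x+y}2)\ge\eta$ whenever $\|y-x\|\ge r$. For $x^*\in\partial\omega(x)$ this gives

$$\omega(y)\ge\omega(x)+\langle y-x,x^*\rangle+\eta\quad\text{whenever }\|y-x\|\ge r. \tag{16}$$

Let $\omega_n$ be the lsc convex hull of the function equal to $\omega$ on $F_n$ and to $\omega+1$ elsewhere, and put $\gamma_n:=\omega_n-\omega$. Then $0\le\gamma_n\le1$, and $\gamma_n=0$ on $F_n$. For $x\notin F_n$ take $r:=\operatorname{dist}(x,F_n)$. The affine function on the right of (16) then minorizes $\omega_n$, so $\gamma_n(x)>0$. Being convex and lying between $\omega$ and $\omega+1$, the functions $\omega_n$ are Lipschitz on bounded sets, uniformly in $n$.

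Enumerate the pairs $(n,j)$ with $n\ge1$, $j\ge0$ as $(n(i),j(i))$, $i\ge1$, and put $c_i:=2^{-j(i)}$. Choose $m_1<m_2<\cdots$ such that $d_i:=\operatorname{dist}(\cdot,K_{m_i})$ satisfies $8^id_i\le c_i/2$ on $F_i$. Define the nonnegative continuous convex functions
$$\begin{aligned}g_i&:=\omega_{n(i)}+\omega+|\gamma_{n(i)}-c_i|=\max\{2\omega_{n(i)}-c_i,\ 2\omega+c_i\},\\e_i&:=\max\{g_i,\ \omega_{n(i)}+\omega+c_i/2\},\\f_i&:=\max\{g_i,\ \omega_{n(i)}+\omega+c_i/2+8^id_i\}.\end{aligned}$$
The function $f:=\sum_i2^{-i}f_i$ is convex and lsc.

Let $x\in D$, say $x\in F_l$. For $i\ge l$ we have $c_i/2+8^id_i(x)\le c_i$. So $f_i(x)=g_i(x)$ unless $0<\gamma_{n(i)}(x)<2c_i$. This exception requires $n(i)<l$, and for each such $n(i)$ it allows only finitely many $j(i)$. Hence there is $i_0$ with $f_i(x)=g_i(x)$ for all $i>i_0$. The convex function
$$\sum_{i\le i_0}2^{-i}f_i+\sum_{i>i_0}2^{-i}g_i$$
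is bounded on bounded sets, hence continuous. It minorizes $f$ and equals $f$ at $x$. Thus $f$ is proper and $\partial f(x)\ne\emptyset$.

Now let $x\in\operatorname{dom}f\setminus D$. For every $n$ we have $\gamma_n(x)\in(0,1]$, so $|\gamma_n(x)-2^{-j}|\le2^{-j-1}$ for some $j\ge0$. Consequently there are infinitely many $i$ with $|\gamma_{n(i)}(x)-c_i|\le c_i/2$, and for these
$$f_i(x)=e_i(x)+8^id_i(x).$$
Let $\Lambda$ be a common Lipschitz constant of all the functions $g_k$ and $\omega_n+\omega$ on $x+2d_1(x)U_X$. Fix one of the above indices $i$. Since $d_i(x)>0$, we can take $y\in K_{m_i}$ with $0<\|y-x\|\le2d_i(x)\le2d_1(x)$. For $k\ge i$ we have $f_k(y)=e_k(y)$ and $f_k(x)\ge e_k(x)$. Therefore
$$\frac{f_k(y)-f_k(x)}{\|y-x\|}\le\begin{cases}\Lambda+8^k,&k<i,\\\Lambda-8^i/2,&k=i,\\\Lambda,&k>i.\end{cases}$$
Summing with the weights $2^{-k}$, we obtain
$$f(y)-f(x)\le\Big(\Lambda+\sum_{k<i}4^k-\tfrac12\,4^i\Big)\|y-x\|\le\big(\Lambda-\tfrac16\,4^i\big)\|y-x\|.$$
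Since $i$ can be taken arbitrarily large, $\partial f(x)=\emptyset$. □

*Proof of Proposition 1* If $M(\bar x)$ is a singleton, then $N_{\operatorname{dom}M}(\bar x)=\{0\}$ by (3), and $M$ is simple at $\bar x$.

Let $M$ be linear and $a^*\in M(0)$. Then $\langle y,y^*+ta^*\rangle\ge0$ for all $(y,y^*)\in M$ and $t\in\mathbb R$, so $a^*\in(\operatorname{dom}M)^\perp=N_{\operatorname{dom}M}(\bar x)$. Since $M(\bar x)$ is a translate of $M(0)$, (3) shows that $M$ is simple at $\bar x$.

(i) Let $\bar x\in D$. After subtracting a continuous affine function, we may assume that $f\ge f(\bar x)=0$. Then $F:=f^2\in\Gamma(X)$. For $x,y\in\operatorname{dom}f$, the restriction of $f$ to $[x,y]$ is continuous.

If $f(x)>0$, it follows that $F'(x;y-x)=2f(x)f'(x;y-x)$, and so $\partial F(x)=2f(x)\partial f(x)$.

If $f(x)=0$, then $0\in\partial f(x)$ and $0\le F(x+t(y-x))\le t^2F(y)$ for $t\in[0,1]$. So $\partial F(x)=N_{\operatorname{dom}f}(x)$.

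Hence $\operatorname{dom}\partial F=D$. By the Brøndsted–Rockafellar theorem $D$ is dense in $\operatorname{dom}f$, so $\partial F(\bar x)=N_D(\bar x)$.

In the remaining cases it suffices, by (i), to verify the hypothesis of Lemma 5.

(ii) Let $D=\operatorname{dom}M$ and $x_0\in{}^{ic}D$. Take for $(F_n)$ the nonempty sets $L_n(M)$, and put
$$K_m:=x_0+(1-\tfrac1m)(\operatorname{cl}D-x_0).$$
By Theorem A, $x_0$ is interior to $\operatorname{conv}D$ relative to the closed set $\operatorname{aff}D$. Hence $K_m\subset{}^{ic}(\operatorname{conv}D)\subset D$. Moreover $\operatorname{dist}(x,K_m)\le\|x-x_0\|/m$ for $x\in D$, and each $F_n$ is bounded. When $\dim X<\infty$, the set ${}^{ic}D={}^{ic}(\operatorname{conv}D)$ is always nonempty.

(iii) Take $F_n=K_n$ to be the given convex sets, omitting the empty ones.

(iv) Take the $F_n$ compact. Let $K_m$ be the convex hull of the first $m$ terms of a sequence which is dense in the given convex subset. The functions $\operatorname{dist}(\cdot,K_m)$ decrease to $0$ on $D$, and the convergence is uniform on each $F_n$ by Dini's theorem. □
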